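# EMPIRICAL SIMILARITY: AN ELEMENTARY PROOF

Claude

*Autonomous unpublished manuscript*

*Abstract*—A predictor ranks the possible values of a real variable in light of a database of past cases. Gilboa, Lieberman, and Schmeidler (2006) showed that these rankings obey four axioms (order, combination, an Archimedean condition, and averaging) exactly when they order values by distance from a similarity-weighted average of past observations, with positive weights that are unique up to scale. Their proof relies on a general representation theorem, and on the observation that the proof of that theorem survives a weakening of its hypotheses. We give a short proof of the full result directly from the axioms. Each pair of values first receives its own weights. Transitivity then forces all pairs to have the same weights, because a nonzero quadratic cannot have three roots.

## I. Introduction

### A. Motivation

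AN appraiser must value a house from a record of earlier sales. If all the houses on record had the same characteristics, she would average their prices. As they do not, she weights each price by the resemblance of that house to the one before her. Which properties of her judgments reveal that she reasons in this way?

Theorem 1 of Gilboa, Lieberman, and Schmeidler (2006, henceforth GLS) answers this question, and is the basis of their method of empirical similarity. The statement is elementary, but the proof is indirect. GLS first apply the representation theorem of Gilboa and Schmeidler (2001, 2003) to pairs of values. For triples, the diversity hypothesis of that theorem fails, so they appeal to its proof, which needs less. They then use the uniqueness of the resulting representation to match it with squared error, and finally link different triples together. To check the argument, one must therefore reopen the proof of a more general theorem.

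### B. The Argument

Our proof consists of two lemmas.

The first concerns two values $\xi$ and $\eta$. Observations at the same data point that lie symmetrically about the midpoint of $\xi$ and $\eta$ cancel. Hence only the total deviation from the midpoint at each data point matters. We measure a database by the deviation, at one reference point, that offsets it. This measure is additive and monotone, so it is a weighted sum of the deviations.

The second lemma shows that the weights do not depend on the pair. If two overlapping pairs had different weights, we could make three values tie, both in a database of two cases and in a database of three. The two ties together give a nonzero polynomial of degree at most two with three roots.

No representation or separation theorem is used. Beyond algebra, we need only that the real line is connected and that the rationals are dense in it.

Section II describes related work. Section III states the axioms and the theorem, and section IV concludes. The appendix contains the complete proof.

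## II. Related Techniques

### A. Case-Based Prediction

The theorem is due to GLS, and theirs is the only earlier proof of it that we know. The plan of treating pairs first and reconciling them through transitivity comes from Gilboa and Schmeidler (2001, 2003), who use separating hyperplanes and a diversity axiom. The final passage through overlapping sets of values appears in GLS. O'Callaghan (2019) also starts from pairwise representations, and reconciles them under weaker diversity together with an additional prudence axiom. Our contribution is to use the averaging axiom to carry out both stages directly: it reduces the first to an argument on a line, and the second to the computation in lemma 2.

### B. Weighted Averaging

Billot et al. (2005) and Hamze Bajgiran and Owhadi (2021) derive weighted averages from the requirement that the prediction for a union of databases lie between the predictions for its parts. Their representations assume that the predictions are not all collinear, so they do not cover a single real variable.

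### C. Additive Measurement

The devices in lemma 1 are classical. Canceling a balanced profile by means of a combination axiom is familiar from Young's (1974) characterization of Borda's rule. Measuring against a fixed unit under an Archimedean axiom goes back to Hölder (1901), and locating an indifference point by connectedness is as in Herstein and Milnor (1953). The linearity of monotone additive functions is standard (Aczél, 1966). We prove the little that we need of each.

## III. Axiomatization

### A. The Model and the Theorem

Let $\Gamma$ be a nonempty set of *data points*. GLS take $\Gamma\subset\mathbb R^m$, but no structure on $\Gamma$ is needed. A *memory* is a nonzero, finitely supported function $I:\Gamma\times\mathbb R\to\mathbb Z_+$, where $I(x,y)$ counts the cases in which the value $y$ was observed at $x$. We write $[x,y]$ for the memory consisting of one such case. Let $\mathcal I$ be the set of memories, and $\mathcal I_x$ the set of those whose cases all have data point $x$.

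Each $I\in\mathcal I$ comes with a binary relation $\succsim_I$ on $\mathbb R$, read "at least as likely as," with asymmetric part $\succ_I$ and symmetric part $\sim_I$. The axioms of GLS are the following, for all $I,J\in\mathcal I$ and $\xi,\eta\in\mathbb R$.

**A1 Order:** The relation $\succsim_I$ is complete and transitive.

**A2 Combination:** If $\xi\succsim_I\eta$ and $\xi\succsim_J\eta$, then $\xi\succsim_{I+J}\eta$. If in addition $\xi\succ_I\eta$, then $\xi\succ_{I+J}\eta$.

**A3 Archimedean Axiom:** If $\xi\succ_I\eta$, then $\xi\succ_{lI+J}\eta$ for some positive integer $l$.

**A4 Averaging:** If $I\in\mathcal I_x$ for some $x$, and $y_I$ is the arithmetic mean of the values observed in $I$, counted with multiplicity, then $\xi\succsim_I\eta$ iff $|\xi-y_I|\le|\eta-y_I|$.

For a function $s:\Gamma\to\mathbb R_{++}=(0,\infty)$, put

$$
y_{s,I}=\frac{\sum_{x,y}s(x)I(x,y)\,y}{\sum_{x,y}s(x)I(x,y)}.
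$$

**Theorem 1 (GLS).** The following are equivalent:

(i) The relations $\{\succsim_I\}_{I\in\mathcal I}$ satisfy A1–A4.

(ii) For some $s:\Gamma\to\mathbb R_{++}$, all $I\in\mathcal I$, and all $\xi,\eta\in\mathbb R$,

$$
\xi\succsim_I\eta\quad\text{iff}\quad|\xi-y_{s,I}|\le|\eta-y_{s,I}|. \tag{$*$}
$$

When these hold, $s$ is determined up to a positive factor.

### B. Discussion

The proof separates the roles of the axioms. Completeness and A2–A4 already give each pair of values a similarity function. Transitivity is used once, and only for indifference, to show that these functions agree. Thus theorem 1 remains true if A1 is weakened to completeness of $\succsim_I$ and transitivity of $\sim_I$.

Because $\Gamma$ is arbitrary, the theorem also applies to $P\times\Gamma$, where $P$ is a set of agents and A4 is imposed on memories involving one agent and one data point. This is the version for several agents in corollary 2 of GLS.

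## IV. Concluding Remarks

The proof also shows how to elicit the similarity function. Fix a reference point $o$ and normalize $s(o)=1$. Then $s(x)$ is the unique number $d$ for which the two cases $(x,1)$ and $(o,-d)$ make the values $1$ and $-1$ equally likely. Under A1–A4, this single indifference for each data point determines every ranking.

## APPENDIX

### Proofs

Fix $o\in\Gamma$. We say that $s:\Gamma\to\mathbb R_{++}$ *represents* a pair of distinct values if $(*)$ holds for these two values, in both orders, for every memory.

Given $\xi>\eta$, let $t=(\xi+\eta)/2$, and let

$$
z_I(x)=\sum_y I(x,y)(y-t)
$$

be the total deviation from $t$ at $x$. A number is closer to $\xi$ than to $\eta$ exactly when it exceeds $t$, and is equidistant from them exactly when it equals $t$. Hence

$$
\operatorname{sgn}\bigl(|\eta-y_{s,I}|-|\xi-y_{s,I}|\bigr)=\operatorname{sgn}(y_{s,I}-t)=\operatorname{sgn}\sum_x s(x)z_I(x). \tag{A-1}
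$$

**Lemma 1.** Under completeness and A2–A4, each pair $\xi>\eta$ is represented by exactly one function $s$ with $s(o)=1$.

PROOF: Let $\sigma(I)$ be $1$, $0$, or $-1$ according as $\xi\succ_I\eta$, $\xi\sim_I\eta$, or $\eta\succ_I\xi$. By (A-1), $s$ represents the pair iff $\sigma(I)=\operatorname{sgn}\sum_x s(x)z_I(x)$ for all $I$. Axioms A2, A3, and A4 give, respectively:

(a) If $\sigma(J)$ equals $0$ or $\sigma(I)$, then $\sigma(I+J)=\sigma(I)$.

(b) If $\sigma(I)\ne0$, then for every $J$ there is an integer $l\ge1$ with $\sigma(lI+J)=\sigma(I)$.

(c) If $I\in\mathcal I_x$, then $\sigma(I)=\operatorname{sgn}z_I(x)$.

*Only total deviations matter.* Let $V$ be the space of finitely supported real functions on $\Gamma$, and let $e_x$ be the indicator of $x$. The map $I\mapsto z_I$ is additive. It is onto $V$, because it sends $[x,t+d]$ to $de_x$.

If $z_I=0$, split $I$ according to data point; then (c) and (a) give $\sigma(I)=0$. If $z_I=z_J$, choose $K$ with $z_K=-z_I$. Then $\sigma(J+K)=\sigma(I+K)=0$, so (a) gives

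$$
\sigma(I)=\sigma(I+J+K)=\sigma(J).
$$

We may therefore regard $\sigma$ as a function on $V$. It satisfies (a) and (b), and $\sigma(de_x)=\operatorname{sgn}d$. By (a), $\sigma(lz)=\sigma(z)$ for all integers $l\ge1$.

*Every $z\in V$ can be offset at $o$.* Consider the sets

$$
U_\pm=\{d\in\mathbb R:\sigma(z+de_o)=\pm1\}.
$$

Both are nonempty, by (b) applied to $\pm e_o$ and $z$. If $d\in U_+$, then (b) gives $l$ with $\sigma\bigl(l(z+de_o)-e_o\bigr)=1$. Thus $d-1/l\in U_+$, and by (a) every larger number lies in $U_+$. So $U_+$ is open, and symmetrically so is $U_-$.

Two disjoint nonempty open sets cannot cover $\mathbb R$. Hence there is a number $L(z)$ with $\sigma(z-L(z)e_o)=0$. Adding $(L(z)-d)e_o$ and using (a), we obtain

$$
\sigma(z-de_o)=\operatorname{sgn}(L(z)-d)\quad\text{for all }d\in\mathbb R.
$$

In particular, $\sigma(z)=\operatorname{sgn}L(z)$, and $L(z)$ is the only $d$ with $\sigma(z-de_o)=0$.

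*The offset is a weighted sum.* By (a) and this uniqueness, $L(z+z')=L(z)+L(z')$. Put $s(x)=L(e_x)$, so that $s(x)>0$ and $s(o)=1$. The function $d\mapsto L(de_x)$ is additive and is positive for $d>0$, hence increasing. It equals $s(x)d$ for rational $d$ by additivity, and then for real $d$ by monotonicity. Thus $L(z)=\sum_x s(x)z(x)$, and $s$ represents the pair.

If $s'$ also represents the pair and $s'(o)=1$, then $\sigma(e_x-s'(x)e_o)=0$. So $s'(x)=L(e_x)=s(x)$. ∎

Write $s_{ab}=s_{ba}$ for the function that lemma 1 assigns to the pair $\{a,b\}$.

**Lemma 2.** Under A1–A4, $s_{ab}=s_{bc}$ for all distinct $a,b,c\in\mathbb R$.

PROOF: Fix $x\in\Gamma$, put $p=s_{ab}(x)$, $q=s_{bc}(x)$, and $r=s_{ac}(x)$, and suppose that $p\ne q$. For $k=1,2$, consider a memory $I_k=[o,u_k]+k[x,v_k]$. When $o$ has weight $1$ and $x$ has weight $w$, its weighted average is

$$
m_k(w)=\frac{u_k+kwv_k}{1+kw}.
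$$

Choose $u_k$ and $v_k$ so that

$$
m_k(p)=\frac{a+b}{2},\qquad m_k(q)=\frac{b+c}{2}.
$$

This is possible because, with denominators cleared, these are two linear equations with determinant $k(q-p)\ne0$. Then $a\sim_{I_k}b$ and $b\sim_{I_k}c$. By transitivity $a\sim_{I_k}c$, that is,

$$
m_k(r)=\frac{a+c}{2}.
$$

The three midpoints are distinct, so $p,q,r$ are distinct. As $m_1$ and $m_2$ agree at all three, the polynomial

$$
(u_1+wv_1)(1+2w)-(u_2+2wv_2)(1+w),
$$

of degree at most two in $w$, has three roots and vanishes identically. Setting $w=-1$ gives $u_1=v_1$. But then $m_1$ is constant, contradicting $m_1(p)\ne m_1(q)$. ∎

PROOF OF THEOREM 1: Assume (i). By lemma 2, pairs that share a value have the same function. Disjoint pairs $\{a,b\}$ and $\{c,d\}$ do too, since both overlap $\{b,c\}$. Hence a single $s$ represents every pair. For $\xi=\eta$, $(*)$ holds by completeness, so (ii) follows. If $s'$ also satisfies $(*)$, then so does $s'/s'(o)$, which equals $s$ by the uniqueness in lemma 1.

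Conversely, assume (ii). A1 is immediate, and A4 holds because $y_{s,I}=y_I$ for $I\in\mathcal I_x$. A2 and A3 are trivial for equal values. For distinct values, (A-1) shows that the comparison is given by the sign of an additive real function of $I$, which yields A2 and A3. ∎
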